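# The Attainable Error Curves of Active Learning for Misspecified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In active learning for linear regression, designs for ordinary least squares are justified when the distance $\delta$ from the target to the model is $o(n^{-1/2})$. Sugiyama justified designs for weighted least squares when $\delta=o(1)$, at the cost of a larger variance. We give a convex design criterion that holds for all $\delta$ and finite $n$, and prove that it is optimal for every model up to universal constants. When a bound on $\delta$ is given, the resulting method matches the best sequential method. Its leading term never exceeds Sugiyama's and can be smaller by an arbitrarily large factor. When $\delta$ is unknown, the criterion determines which errors, as functions of $\delta$, a batch method can attain. As a consequence, we find for every model the order of the price of having both existing guarantees at once.

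## 1 Introduction and Problem Formulation

A function $f$ on $\mathbb R^d$ is to be learned from $n$ labels $y_i=f(x_i)+\epsilon_i$ at input points of our choice. The noise is i.i.d. $N(0,\sigma^2)$ with known $\sigma>0$. Test inputs follow a known distribution $\mu$ with density $p_t$. We fit
$$\widehat f(x)=\widehat\alpha^\top\varphi(x),\qquad \varphi=(\varphi_1,\dots,\varphi_p)^\top,$$
where, after a change of basis, the $\varphi_i$ are orthonormal in $L^2(\mu)$.

Unmarked integrals are taken against $\mu$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(\mu)$ or spectral norm, $\|\cdot\|_1$ for the $L^1(\mu)$ norm, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

Put $\alpha_f=\int\varphi f$ and $r=f-\alpha_f^\top\varphi$. The generalization error is
$$G=\mathbb E_\epsilon\|\widehat f-f\|^2=C+\mathbb E_\epsilon|\widehat\alpha-\alpha_f|^2,\qquad C=\|r\|^2 .$$
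Let $\mathcal F_\delta$ consist of all square-integrable functions with $\|r\|\le\delta$. Their values on $\mu$-null sets are unrestricted. We assess a method by its *error curve*
$$R(\delta)=\sup_{f\in\mathcal F_\delta}\mathbb E|\widehat\alpha-\alpha_f|^2,$$
where the expectation also covers the inputs. A *batch* method chooses its inputs, possibly at random, before seeing any label. A *sequential* method may use earlier labels. In both cases the estimator is arbitrary.

We ask which error curves are possible. Theorem 5 answers this for a single value of $\delta$. Our main result, Theorem 6, answers it for the whole curve of a batch method. Proofs are collected in the Appendix.

## 2 Existing Active Learning Methods

A *design* is a function $q\ge0$ with $\int q=1$. It represents the training input density $p_x=qp_t$. Ordinary least squares (OLS) and least squares with weights $1/q$ (WLS) both have the form $\widehat\alpha=Ly$. Let $J_{OLS}$ and $J_{WLS}$ be the corresponding values of $\operatorname{tr}(LL^\top)$.

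**Proposition 1 ([18])** *For i.i.d. inputs from a fixed design and a residual of fixed shape and norm $\delta$,*
$$G_{OLS}-C=\sigma^2J_{OLS}+o_p(n^{-1})\quad\text{if }\delta=o(n^{-1/2}),$$
$$G_{WLS}-C=\sigma^2J_{WLS}+o_p(n^{-1})\quad\text{if }\delta=o(1).$$

Let $M_q=\int q\varphi\varphi^\top$. The limits of $nJ_{OLS}$ and $nJ_{WLS}$ are $\operatorname{tr}M_q^{-1}$ and $\int|\varphi|^2/q$. Their optimal values are
$$J_O=\inf_{q\text{ bounded}}\operatorname{tr}M_q^{-1},\qquad J_W=\|\varphi\|_1^2 .$$
We have $J_O\le J_W\le p$, and the ratio $\kappa=J_W/J_O$ can be arbitrarily large.

Several results allow a fixed $\delta>0$. The WLS design can be tuned to the residual [13, 17] or to the worst residual [2, 15]. Sparsification gives finite-sample bounds of order $p(\sigma^2+\delta^2)/n$ [6], with better constants for noiseless labels [7]. None of these guarantees brings the noise term below $\sigma^2J_W/n$. Huber [12] and Wiens [20] trade variance against worst-case bias over $L^2$ balls, but for a given radius and within prescribed families of estimators.

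Adaptation to an unknown bias bound, with the data source fixed, is studied in [4, 1]. For a scalar parameter its price is logarithmic in the efficiency ratio [1]. Epanomeritakis and Viviano [9] also choose the experiment, either for one linear estimator or for readers who supply their own bias bounds. Here we optimize over designs and all estimators together.

## 3 Analysis of Arbitrary Methods under Misspecification of Models

Consider the class
$$\mathcal H=\Big\{h\in L^2(\mu;\mathbb R^p):\int h\varphi^\top=I\Big\}.$$
For $h\in\mathcal H$, the integral $\int hf$ equals $\alpha_f$ whenever the model is correct. WLS estimates this integral with $h=\varphi$, and OLS with $h=qM_q^{-1}\varphi$. Variance and bias are measured by
$$\Sigma(h,q)=\int\frac{hh^\top}{q},\qquad B(h)=\int(h-\varphi)(h-\varphi)^\top=\int hh^\top-I,\qquad b(h)=\|B(h)\|,$$
with $0/0=0$. Our criterion is
$$J(q,\delta,\ell)=\inf_{h\in\mathcal H}\Big\{\frac{\sigma^2}{n}\big(\operatorname{tr}\Sigma(h,q)+\ell\|\Sigma(h,q)\|\big)+\delta^2b(h)\Big\}+\frac{p\delta^2}{n}.\tag{1}$$
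The expression in braces is jointly convex in $(h,q)$, so $J$ is convex in $q$. The parameter $\ell\ge0$ will account for not knowing $\delta$.

By Cauchy–Schwarz, $\inf_q\operatorname{tr}\Sigma(h,q)=\|h\|_1^2$. Hence
$$J^*(\delta):=\inf_qJ(q,\delta,0)=\frac{\sigma^2}{n}\Phi\Big(\frac{n\delta^2}{\sigma^2}\Big)+\frac{p\delta^2}{n},\qquad \Phi(t)=\inf_{h\in\mathcal H}\{\|h\|_1^2+t\,b(h)\}.$$
The function $\Phi$ is continuous and nondecreasing, and it connects the two existing criteria:
$$\Phi(0)=J_O,\qquad \Phi(\infty)=J_W,\qquad \Phi(t)<J_W\text{ for all finite }t\text{ if }J_O<J_W.\tag{2}$$

A *target curve* is a nondecreasing function $\rho:[0,\infty)\to(0,\infty]$ with $\rho(0)<\infty$. Put $\ell(\delta)=\log(\rho(\delta)/\rho(0))$. We say that a design $q$ *certifies* $\rho$ if
$$J(q,\delta,\ell(\delta))\le\rho(\delta)\quad\text{whenever }\rho(\delta)<\infty .$$

**Theorem 2** *The following hold for every model and every $n$.*

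*(a) Every sequential method satisfies*
$$R(\delta)\ge\max\Big\{\frac{\sigma^2}{n}\Phi\Big(\frac{n\delta^2}{\pi^2\sigma^2}\Big),\ \frac{p\delta^2}{n}\Big\}\ge\frac{J^*(\delta)}{11}.$$

*(b) If a batch method satisfies $R\le\rho$ for a target curve $\rho$, then some design certifies $91\rho$.*

Thus (1) limits all methods. We next construct methods that reach these limits.

## 4 New Active Learning Method

### 4.1 Corrected Weighted Least-Squares Learning

We estimate $\int hf$ by importance sampling, with a pilot fit as a control variate. The pilot uses the barrier method of [3] in the randomized form of [7]. Put $\eta_0=4$ and $\eta_k=5p/k$ for $k\ge1$.

**Lemma 3** *Let $\nu$ be a measure with bounded $\mu$-density under which the $\varphi_i$ are linearly independent. Let $P_\nu$ be the $L^2(\nu)$ projection onto the model. A batch of $4p+k$ labels gives a fit $\widetilde\alpha$, linear in the labels, with*
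$$\mathbb E\|\widetilde\alpha^\top\varphi-P_\nu f\|_\nu^2\le\eta_k\,\mathcal E,\qquad \mathcal E=\|f-P_\nu f\|_\nu^2+\sigma^2\nu(\mathbb R^d).$$

Now let $h\in\mathcal H$ and a design $q$ satisfy $|h|^2\le\beta q$ for some constant $\beta$. Compute the pilot for $\nu=(|h|^2/q)\mu$. Independently draw $m$ *main points* i.i.d. from $q\mu$, put $v_i=h(x_i)/q(x_i)$, and set
$$Ly=\widetilde\alpha+\frac1m\sum_{i=1}^m v_i\big(y_i-\varphi(x_i)^\top\widetilde\alpha\big).\tag{3}$$
The matrix $L$ depends only on the inputs.

**Lemma 4** *Write $\Sigma=\Sigma(h,q)$. For every $f\in\mathcal F_\delta$,*
$$\mathbb E|Ly-\alpha_f|^2\le\delta^2b(h)+\frac{1+\eta_k}{m}\big(\sigma^2\operatorname{tr}\Sigma+\beta\delta^2\big).\tag{4}$$
*If also $|h/q|^2\le T$, then*
$$\mathbb E\|L\|^2\le\frac1m\Big(2\|\Sigma\|+\eta_k\operatorname{tr}\Sigma+\frac{T\log p}{m}\Big).\tag{5}$$

Both lemmas hold for any i.i.d. centered noise of variance $\sigma^2$, including $\sigma=0$.

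### 4.2 Active Learning for a Given Level of Misspecification

Given $\delta$, choose $h$ nearly attaining $\Phi(n\delta^2/\sigma^2)$, and use (3) with the design
$$q=(1-\lambda)\frac{|h|}{\|h\|_1}+\lambda\frac{|h|^2}{\|h\|^2}\tag{6}$$
for a suitable $\lambda\in(0,1)$. Let $R^*(\delta)$ be the infimum of $R(\delta)$ over all sequential methods.

**Theorem 5** *For every model, every $\delta\ge0$ and every $n\ge8p$,*
$$J^*(\delta)/11\le R^*(\delta)\le20J^*(\delta).$$
*If the model and $\sigma$ are fixed, $n\to\infty$ and $\delta=o(1)$, then with $t=n\delta^2/\sigma^2$,*
$$\frac{\sigma^2}{n}\Phi(t/\pi^2)\le R^*(\delta)\le\frac{\sigma^2}{n}\Phi(t)+o(n^{-1}).$$
*The upper bounds come from the batch method above and do not need Gaussian noise.*

Under the hypothesis $\delta=o(1)$ of Proposition 1, the constant $J_W$ is therefore replaced by $\Phi(t)\le J_W$, uniformly over residuals. The first statement also covers totally misspecified models.

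### 4.3 Active Learning for All Levels at Once

Suppose that $q$ certifies $\rho$. Put $\rho_j=4^j\rho(0)$. Let $K\ge0$ be the least integer with $\rho_K\ge(K+1)\sigma^2J_W/n$, and let $N=K+1$. The following method does not use the true $\delta$.

**Step 1: Choose one function per level.** For $j<K$, the set $\{\delta:\rho(\delta)\le\rho_j\}$ is bounded, because $p\delta^2/n\le\rho(\delta)$. Choose $\delta_j$ in this set and at least half its supremum. Choose $h_j$ for which the expression in braces in (1), at $(q,\delta_j,\ell(\delta_j))$, is at most $2\rho(\delta_j)$. Put $h_K=\varphi$. In increasing order of $j$, replace $h_j$ by $h_{j-1}$ whenever $b(h_j)>b(h_{j-1})$.

**Step 2: Sample.** Put
$$q_1=\frac13\Big(q+\frac{|\varphi|}{\|\varphi\|_1}+\frac{|\varphi|^2}{p}\Big),\qquad\Sigma_j=\Sigma(h_j,q_1),$$
$$q_2=\frac13\Big(q_1+\frac1N\sum_{j=0}^K\frac{|h_j|^2}{q_1\operatorname{tr}\Sigma_j}+\frac1N\sum_{j=0}^K\frac{|h_j-\varphi|^2}{\|h_j-\varphi\|^2}\Big).$$
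The last fraction is read as $1$ if $h_j=\varphi$. For each $j$, form the estimator $L_jy$ of (3) for $(h_j,q_2)$. Each level has its own pilot with $k=pN$, and all levels share $m=\lfloor n/4\rfloor$ main points. Put
$$s_j=\sigma\|L_j\|_F+2\sigma\sqrt j\,\|L_j\|.$$
Repeat the whole step independently to obtain $L_j'y'$ and $s_j'$.

**Step 3: Combine.** Let $\mathcal C_j$ be the convex hull of the two closed balls with centers $L_jy$, $L_j'y'$ and radii $s_j+\sqrt{\rho_j}$, $s_j'+\sqrt{\rho_j}$. Project the origin successively onto $\mathcal C_0,\dots,\mathcal C_K$, and output the final point. This is a variant of Lepski's method [14].

**Theorem 6** *If $q$ certifies $\rho$ and*
$$n\ge20p\Big(2+\log_2^+\frac{\sigma^2J_W}{n\rho(0)}\Big)^2,$$
*then this batch method uses at most $n$ labels and satisfies $R(\delta)\lesssim\rho(\delta)$ for all $\delta$ simultaneously.*

*Consequently, for every model and every $n\ge20p(2+\log_2\kappa)^2$, a target curve is attainable by a batch method if and only if some design certifies it, up to universal constant factors in both directions.*

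We apply this to the choice between the two existing methods. Suppose $J_O>0$. Let $h_O=qM_q^{-1}\varphi$ for a bounded design with $\operatorname{tr}M_q^{-1}\le2J_O$, so that $\|h_O\|_1^2\le2J_O$. The finite-sample counterparts of the two guarantees in Proposition 1 are
$$U_O(\delta)=\frac{\sigma^2J_O+p\delta^2}{n}+\delta^2b(h_O),\qquad U_W(\delta)=\frac{\sigma^2J_W+p\delta^2}{n}.$$
Define the *effective dimension*
$$D=\frac{\|\varphi\|_1^2}{\max_{|u|=1}\|u^\top\varphi\|_1^2}\ge1 .$$

**Corollary 7** *Let $n\ge\max\{20p(2+\log_2\kappa)^2,\ p(\log\kappa)/J_W\}$. Let $A^*$ be the infimum of those $A$ for which some method has $R\le A\min\{U_O,U_W\}$. Then, whether or not sequential methods are allowed,*
$$A^*\asymp1+\frac{\log\kappa}{D}.$$

Robustness therefore costs only a constant factor, rather than $\kappa$, exactly when $\log\kappa\lesssim D$. One can also keep almost the exact leading constant of WLS, by shrinking toward a possibly biased estimator as in [11].

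**Proposition 8** *Fix the model, $\sigma$ and $\varepsilon\in(0,1/2]$. There is a batch method, not depending on $\delta$, such that as $n\to\infty$,*
$$nR(\delta)\le(1-\varepsilon)^{-2}\sigma^2J_W+o(1)\quad\text{if }\delta=o(1),$$
$$nR(\delta)\lesssim\sigma^2\big(J_O/\varepsilon+e^{-\varepsilon D/200}J_W\big)+o(1)\quad\text{if }\delta=o(n^{-1/2}).$$

## 5 Examples

**A model where both existing methods are far from optimal:** Let $p=\sigma=1$, $0<\varepsilon\le1/4$, $n\ge\varepsilon^{-2}$ and $\delta^2=\varepsilon^4/n$. Let $\varphi$ take the values $\varepsilon^{-3},\varepsilon^{-2},1$ on disjoint sets $X_0,X_1,X_2$, and vanish elsewhere. Choose the masses of these sets so that $\int_{X_j}\varphi^2$ equals $1-\varepsilon-\varepsilon^2$, $\varepsilon$ and $\varepsilon^2$, respectively.

The function $h=\varphi1_{X_0\cup X_1}/(1-\varepsilon^2)$ has $\|h\|_1\lesssim\varepsilon^3$ and $b(h)\lesssim\varepsilon^2$. Theorem 5 thus gives error $\lesssim\varepsilon^6/n$. For WLS the leading term is at least $J_W/n\ge\varepsilon^4/n$.

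Now consider OLS with any batch design. Put $S=\sum_i\varphi(x_i)^2$, and let $\omega$ be the expected fraction of $S$ contributed by $X_1$. The noise variance is $\mathbb E S^{-1}\ge\omega\varepsilon^4/n$. The residual $r=\delta\varepsilon^{-1/2}(1_{X_1}-\varepsilon)\varphi$ has norm at most $\delta$ and causes bias $\delta\varepsilon^{-1/2}(\omega-\varepsilon)$. The error is therefore at least
$$\frac{\varepsilon^4}{n}\Big(\omega+\frac{(\omega-\varepsilon)^2}{\varepsilon}\Big)\ge\frac{3\varepsilon^5}{4n}.$$
The gain over both methods is unbounded as $\varepsilon\to0$.

**Rotation-invariant inputs:** Let $\varphi(x)=x$. Let $\mu$ be rotation invariant with identity covariance and $\operatorname{ess\,sup}|x|=\zeta$. Then $D\ge p$, because a coordinate of a uniform unit vector has mean absolute value at most $p^{-1/2}$. Also $J_O=p^2/\zeta^2$: we have $\operatorname{tr}M_q^{-1}\ge p^2/\operatorname{tr}M_q$, and designs on thin outer shells approach this bound.

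Thus $\kappa$ is large when $\mu$ has a far-reaching tail of small mass. For $\kappa$ as large as $e^p$, Corollary 7 keeps the WLS guarantee at every $\delta$ and improves it by the factor $\kappa$ at $\delta=0$, both up to universal constants. In contrast, $D=1$ when $p=1$, and the price is logarithmic, as in [1].

## 6 Conclusions

For each linear model, the criterion (1) determines the optimal error at each level of misspecification, and the attainable error curves of batch active learning, up to universal constants. The two existing criteria are its endpoints.

Our bounds average over the inputs, whereas Proposition 1 conditions on them. The methods for unknown $\delta$ assume Gaussian noise of known variance. We have not optimized the constants or studied the cost of solving (1). A description of all curves attainable by sequential methods remains open.

## Appendix: Proofs

### A.1 Proof of (2)

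As an infimum of nondecreasing affine functions, $\Phi$ is nondecreasing, concave and upper semicontinuous. Hence it is continuous on $[0,\infty)$.

For bounded $q$, the Gauss–Markov inequality gives $\Sigma(h,q)\succeq M_q^{-1}$, with equality at $h=qM_q^{-1}\varphi$. For fixed $h$, the bounded designs $q\propto\min(|h|,k)$ give $\operatorname{tr}\Sigma(h,q)\to\|h\|_1^2$ as $k\to\infty$. Thus $\Phi(0)=J_O$.

The choice $h=\varphi$ gives $\Phi\le J_W$. The inequality $\|h\|_1\ge\|\varphi\|_1-\sqrt{p\,b(h)}$ then gives $\Phi(\infty)=J_W$.

Finally, suppose $\|h\|_1<\|\varphi\|_1$. Along $(1-s)\varphi+sh$, the squared $L^1$ norm falls at least linearly for small $s$, while $b$ grows as $s^2$. This gives the strict inequality. ∎

### A.2 Tools for the lower bounds

The first tool is the van Trees inequality [10].

**Lemma 9** *Let $\theta_1,\dots,\theta_p$ be independent, with densities $t_k^{-1}\cos^2(\pi\theta_k/(2t_k))$ on $[-t_k,t_k]$. Let inputs be chosen sequentially, and let $y_i$ have conditional law $N(\theta^\top g(x_i),V(x_i))$. For every $p\times p$ matrix $A$,*
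$$\mathbb E|\widehat\alpha-A\theta|^2\ge\frac{(\operatorname{tr}A)^2}{\mathbb E\sum_i|g(x_i)|^2/V(x_i)+\pi^2\sum_kt_k^{-2}}.$$

*Proof.* Assume the left side and the denominator are finite. Let $S$ be the $\theta$-gradient of the logarithm of the joint density. The input rules do not depend on $\theta$. So $S$ is the prior score plus the sum of the martingale differences $g(x_i)(y_i-\theta^\top g(x_i))/V(x_i)$, and $\mathbb E|S|^2$ is the denominator. Integration by parts gives $\mathbb E(\widehat\alpha-A\theta)^\top S=\operatorname{tr}A$. Apply Cauchy–Schwarz. ∎

The second is a two-point argument of the kind used in [14, 5].

**Lemma 10** *Suppose a method has mean squared error at most $e_0>0$ at the target $0$, and at most $e_1\ge e_0$ at the target $f$. If $\mathbb E_f\sum_if(x_i)^2\le\sigma^2\log(e_1/e_0)$, then $|\alpha_f|^2\le16e_1$.*

*Proof.* Suppose not. By Markov's inequality, the event $|\widehat\alpha|\ge|\alpha_f|/2$ has probability above $3/4$ under $f$ and below $e_0/(4e_1)$ under $0$. Data processing gives
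$$\mathrm{KL}(\mathbb P_f\|\mathbb P_0)\ge\tfrac34\log(4e_1/e_0)-\log2>\tfrac12\log(e_1/e_0).$$
But this divergence equals $\mathbb E_f\sum_if(x_i)^2/(2\sigma^2)$. ∎

The third builds a prior by duality, in the spirit of optimal recovery [8]. Let $(\|h\|_\circ,\|g\|_*)$ be either $(\|h\|_1,\operatorname{ess\,sup}|g|)$ or $(\|h/\sqrt q\|,\|g\sqrt q\|)$ for a design $q\ge1/2$.

**Lemma 11** *Suppose each $g:\mathbb R^d\to\mathbb R^p$ with $\|g\|_*<\infty$ can be changed on a $\mu$-null set so that $\mathbb E\sum_i|g(x_i)|^2\le n'\|g\|_*^2$ under every target. Then*
$$R(\delta)\ge\inf_{h\in\mathcal H}\Big\{\frac{\sigma^2}{n'}\|h\|_\circ^2+\frac{\delta^2}{\pi^2}b(h)\Big\}.$$

*Proof.* Put $a=\sigma^2/n'$ and $\gamma=\delta^2/\pi^2$. Equip the linear space $\mathcal W=\mathcal H-\varphi$ with the norm $[w]=\|\int ww^\top\|^{1/2}$. Then
$$\mathcal N(u)=\inf_{w\in\mathcal W}\big(a\|u+w\|_\circ^2+\gamma[w]^2\big)^{1/2}$$
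is a seminorm on $L^2(\mu;\mathbb R^p)$, and the claimed bound is $\mathcal N(\varphi)^2$.

By Hahn–Banach, there is a linear functional $F$ with $|F|\le\mathcal N$ and $F(\varphi)=\mathcal N(\varphi)$. Since $|F(u)|\le\sqrt a\|u\|_\circ$, we can write $F(u)=\int g^\top u$, where $\|g\|_*=\sup_{\|u\|_\circ\le1}F(u)<\infty$. In particular $g\in L^2$.

Write $g=A^\top\varphi+w$ with $A=\int\varphi g^\top$ and $w\in\mathcal W$. Then $\operatorname{tr}A=\mathcal N(\varphi)$. Use orthonormal coordinates of $\mathbb R^p$ in which $\int ww^\top=\operatorname{diag}(c_k^2)$ with $c_k\ge0$, and put $c=\sum_kc_k$. The function $\bar w=(w_k/c_k)_k$ lies in $\mathcal W$, with $[\bar w]\le1$ and $F(\bar w)=c$.

Apply $F\le\mathcal N$ to $su+z\bar w$, and take the supremum over $\|u\|_\circ\le1$. This gives
$$s\|g\|_*+zc\le(as^2+\gamma z^2)^{1/2}\qquad(s,z\ge0).$$
Hence $\|g\|_*^2/a+c^2/\gamma\le1$, with $c=0$ if $\gamma=0$.

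Apply Lemma 9 to $f=\theta^\top g$ with $V=\sigma^2$ and $t_k^2=\delta^2/(cc_k)$, letting $t_k\to\infty$ where $c_k=0$. We have $\alpha_f=A\theta$ and $\|r\|^2=\sum_kc_k^2\theta_k^2\le\delta^2$. In the limit, the denominator is at most $\|g\|_*^2/a+c^2/\gamma\le1$. ∎

### A.3 Proof of Theorem 2

**(a)** Lemma 11 with the $L^1$ norm and $n'=n$ gives the first term of the maximum.

For the second, fix $0<\tau^2<\delta^2/p$ and $t>0$. Since $\mu$ has no atoms, there is a sequence of finite partitions whose largest cell mass tends to zero, with nowhere vanishing functions $\bar\varphi$, constant on cells, such that $\|\bar\varphi-\varphi\|\to0$. Draw $\theta$ as in Lemma 9 with all $t_k=t$. Put
$$f=\theta^\top\bar\varphi+\xi,$$
where $\xi$ equals $\tau|\bar\varphi|$ times an independent standard normal variable on each cell.

The method can be simulated from the exact values of $f$ on at most $n$ distinct cells, by adding artificial noise and reusing values in cells already visited. Let $\Pi$ be the projection onto $[-t,t]^p$. Lemma 9 with $g=\bar\varphi$, $V=\tau^2|\bar\varphi|^2$ and $A=I$ gives
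$$\mathbb E|\Pi\widehat\alpha-\theta|^2\ge\frac{p^2}{n/\tau^2+p\pi^2/t^2}.\tag{7}$$

For a cell $Q$, let $e_Q=\int_Q|\bar\varphi|^2$. Then $\sum_Qe_Q\to p$ and $\max_Qe_Q\to0$. So $\|\xi\|^2\to p\tau^2$ in probability, and
$$\mathbb E\Big|\int\varphi\xi\Big|^2\le p\tau^2\max_Qe_Q\to0 .$$
It follows that $\mathbb P(f\notin\mathcal F_\delta)\to0$ and $\mathbb E|\alpha_f-\theta|^2\to0$. Moreover,
$$|\Pi\widehat\alpha-\theta|\le1_{f\in\mathcal F_\delta}|\widehat\alpha-\alpha_f|+|\alpha_f-\theta|+2t\sqrt p\,1_{f\notin\mathcal F_\delta}.$$
So the left side of (7) has upper limit at most $R(\delta)$. Letting $t\to\infty$ and $\tau^2\uparrow\delta^2/p$ gives $R(\delta)\ge p\delta^2/n$.

Since $\Phi(t)\le\pi^2\Phi(t/\pi^2)$, the quantity $J^*(\delta)$ is at most $\pi^2+1<11$ times the maximum.

**(b)** Decompose the average law of the inputs as $q_0\mu$ plus a measure carried by a $\mu$-null set $X_*$. Take the design $q=q_0/2+1-\frac12\int q_0$. Then $q\ge1/2$, and
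$$\mathbb E\sum_i|g(x_i)|^2\le2n\int|g|^2q\quad\text{whenever $g$ vanishes on }X_*.\tag{8}$$

Fix $\delta$ with $\rho(\delta)<\infty$, and write $\rho=\rho(\delta)$ and $\ell=\ell(\delta)$. By (a), $p\delta^2/n\le\rho$. Lemma 11 with $n'=2n$ provides $h'\in\mathcal H$ with
$$\frac{\sigma^2}{n}\operatorname{tr}\Sigma'+\delta^2b(h')\le10\rho,\qquad\Sigma'=\Sigma(h',q).$$
This settles the case $\ell=0$. Otherwise $\delta>0$. Put $a=\ell\sigma^2/(2n)$, $\gamma=\delta^2$, and
$$H=\int\frac{q\,\varphi\varphi^\top}{a+\gamma q},\qquad h''=\frac{q\,H^{-1}\varphi}{a+\gamma q},\qquad\Sigma''=\Sigma(h'',q).$$
This $h''$ corresponds to the relative importance weights of [21]. We have $0\prec H\prec I/\gamma$, $h''\in\mathcal H$, and
$$a\Sigma''+\gamma B(h'')=H^{-1}-\gamma I.$$

Let $\lambda$ be the least eigenvalue of $H$, with unit eigenvector $u$. Off $X_*$, define
$$f=\frac{1}{\sqrt{\lambda(1-\gamma\lambda)}}\cdot\frac{a\,u^\top\varphi}{a+\gamma q},$$
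and set $f=0$ on $X_*$. Using $\int a\varphi\varphi^\top/(a+\gamma q)=I-\gamma H$, we find
$$|\alpha_f|^2=\lambda^{-1}-\gamma,\qquad\frac1a\int f^2q+\frac{\|f\|^2-|\alpha_f|^2}{\gamma}=1 .$$
Thus $f\in\mathcal F_\delta$, and (8) gives $\mathbb E\sum_if(x_i)^2\le\ell\sigma^2$. By Lemma 10, $\|H^{-1}-\gamma I\|\le16\rho$. Therefore $a\|\Sigma''\|\le16\rho$ and $\delta^2b(h'')\le16\rho$.

It remains to merge $h'$ and $h''$. Let $P$ project onto the eigenspaces of $\Sigma'$ with eigenvalue above $\|\Sigma''\|$. Put $h=(I-P)h'+Ph''\in\mathcal H$. Then
$$\operatorname{tr}\Sigma(h,q)=\operatorname{tr}((I-P)\Sigma')+\operatorname{tr}(P\Sigma'')\le\operatorname{tr}\Sigma'.$$
For any unit vector $z$,
$$\|z^\top h/\sqrt q\|\le\big(|(I-P)z|+|Pz|\big)\|\Sigma''\|^{1/2},$$
so $\|\Sigma(h,q)\|\le2\|\Sigma''\|$. The same splitting gives $b(h)\le b(h')+b(h'')$. Hence
$$J(q,\delta,\ell)\le(10+64+16+1)\rho=91\rho .$$
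Multiplying the target curve by $91$ leaves $\ell(\delta)$ unchanged, so $q$ certifies $91\rho$. ∎

### A.4 Proofs of Lemmas 3 and 4 and Theorem 5

**Lemma 3.** Let $\psi$ be an $L^2(\nu)$-orthonormal basis of the model. Starting from $S=2pI$, we maintain $S\succ0$ and $\operatorname{tr}S^{-1}=1/2$, which imply $S\succeq2I$. At each step put
$$Y=(S-I)^{-1},\qquad\Delta=\operatorname{tr}Y-\tfrac12,\qquad s(x)=\psi(x)^\top(Y^2/\Delta-Y)\psi(x).$$
The eigenvalues $z$ of $Y$ satisfy $\sum z/(1+z)=1/2$ and $\sum z^2/(1+z)=\Delta>0$. By Cauchy–Schwarz,
$$\operatorname{tr}Y^2=\Delta+\sum\frac{z^3}{1+z}\ge\Delta+2\Delta^2 .$$
Hence $\int s\,d\nu\ge1/2$.

Draw $x$ with $\nu$-density proportional to $s_+$, give it weight $w=1/s(x)$, and replace $S$ by $S-I+w\psi(x)\psi(x)^\top$. By the Sherman–Morrison formula, the new inverse has trace $\operatorname{tr}Y-\Delta=1/2$. After $4p$ steps,
$$\sum_iw_i\psi(x_i)\psi(x_i)^\top\succeq2pI,\qquad\mathbb E\sum_iw_iu(x_i)\le8p\int u\,d\nu\quad\text{for all }u\ge0.$$
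The weighted least-squares fit $g_0$ therefore satisfies
$$2p\|g_0-P_\nu f\|_\nu^2\le\sum_iw_i\big(y_i-P_\nu f(x_i)\big)^2 .$$
The right side has mean at most $8p\mathcal E$, which proves the case $k=0$.

For $k\ge1$, draw $k$ further points i.i.d. from $(|\psi|^2/p)\nu$ and return
$$g_0+\frac pk\sum_{i=1}^k\frac{y_i-g_0(x_i)}{|\psi(x_i)|^2}\,\psi(x_i)^\top\psi .$$
Given $g_0$, this has mean $P_\nu f$ and variance at most $(p/k)(\|f-g_0\|_\nu^2+\sigma^2\nu(\mathbb R^d))$. By Pythagoras, the latter has mean at most $5p\mathcal E/k$. ∎

**Lemma 4.** If $u^\top\varphi=0$ $\nu$-almost everywhere, then $u=\int h\varphi^\top u=0$. So Lemma 3 applies, with $\nu(\mathbb R^d)=\operatorname{tr}\Sigma$ and $\mathcal E\le\beta\delta^2+\sigma^2\operatorname{tr}\Sigma$.

Given the pilot, (3) has mean $\int hf=\alpha_f+\int(h-\varphi)r$, so its squared bias is at most $\delta^2b(h)$. Its conditional variance is at most $(\|f-\widetilde\alpha^\top\varphi\|_\nu^2+\sigma^2\operatorname{tr}\Sigma)/m$, whose mean is at most $(1+\eta_k)\mathcal E/m$. This proves (4).

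Let $L_{\rm pil}$ consist of the pilot columns of $L$. Take $f=0$ and $\sigma=1$. The pilot labels contribute $(I-m^{-1}\sum_iv_i\varphi(x_i)^\top)\widetilde\alpha$ to (3), and this is centered given $\widetilde\alpha$. Its second moment is at most $\mathbb E\|\widetilde\alpha^\top\varphi\|_\nu^2/m$. Hence
$$\mathbb E\|L_{\rm pil}\|_F^2\le\frac{\eta_k\operatorname{tr}\Sigma}{m},\qquad LL^\top=L_{\rm pil}L_{\rm pil}^\top+\frac1{m^2}\sum_iv_iv_i^\top.\tag{9}$$
The matrix Chernoff bound [19, Theorem 5.1.1] says that independent $p\times p$ matrices $0\preceq W_i\preceq TI$ satisfy
$$\mathbb E\Big\|\sum_iW_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EW_i\Big\|+T\log p .$$
Taking $W_i=v_iv_i^\top$ gives (5). ∎

**Theorem 5.** The lower bounds are Theorem 2(a). Since $\|h\|^2\le p(1+b(h))$, inequality (4) for the design (6) gives
$$R(\delta)\le\delta^2b(h)+\frac{1+\eta_k}{n-4p-k}\Big(\frac{\sigma^2\|h\|_1^2}{1-\lambda}+\frac{p\delta^2(1+b(h))}{\lambda}\Big).\tag{10}$$
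For the first claim take $k=0$ and $\lambda=1/2$. For the second take $k=\lceil\sqrt n\rceil$ and $\lambda=\delta+n^{-1/2}$. In each case, take the infimum over $h$. ∎

### A.5 Proof of Theorem 6

*Budget.* Since $4^j/(j+1)\ge2^j$, the hypothesis gives $n\ge20pN^2$. The pilots use $2N(4p+pN)\le n/2$ labels, and the main samples use at most $n/2$. Also $m\ge5pN^2$ and $m\ge n/5$.

*The functions $h_j$.* We claim that
$$\frac{\sigma^2}{n}\operatorname{tr}\Sigma_j\le6\rho_j,\qquad\frac{\sigma^2}{n}\|\Sigma_j\|\le\frac{6\rho_j}{j+1},\qquad\delta^2b(h_j)\le8\rho_j\ \text{ if }\rho(\delta)\le\rho_j.\tag{11}$$
For $j<K$, the first and third bounds follow from Step 1 and $q_1\ge q/3$. For the second, let $\ell=\ell(\delta_j)\le j\log4$. Step 1 gives
$$\frac{\sigma^2}{n}(1+\ell)\|\Sigma_j\|\le6\rho_0e^\ell,$$
and $e^\ell/(1+\ell)$ is increasing. For $j=K$, use $\operatorname{tr}\Sigma_K\le3J_W$ and $b(\varphi)=0$. The replacements in Step 1 preserve (11) and make $b(h_j)$ nonincreasing.

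*The estimators.* The definition of $q_2$ gives
$$\Sigma(h_j,q_2)\preceq3\Sigma_j,\qquad|h_j/q_2|^2\le\tfrac94N\operatorname{tr}\Sigma_j,\qquad|h_j|^2\le\big(18p+6Np\,b(h_j)\big)q_2 .$$
The second bound uses the arithmetic–geometric mean inequality. The third uses $|h_j|^2\le2|\varphi|^2+2|h_j-\varphi|^2$.

Let $f\in\mathcal F_\delta$, and let $\mathbf f$ be the vector of noiseless labels. Applying (4) without noise gives
$$\mathbb E|L_j\mathbf f-\alpha_f|^2\lesssim\delta^2\big(b(h_j)+p/n\big).\tag{12}$$
Applying (4) with $f=0$, and (5) with $\eta_k=5/N$, gives
$$\sigma^2\mathbb E\|L_j\|_F^2\lesssim\rho_j,\qquad\sigma^2\mathbb E\|L_j\|^2\lesssim\frac{\sigma^2}{n}\Big(\|\Sigma_j\|+\frac{\operatorname{tr}\Sigma_j}{N}\Big)\lesssim\frac{\rho_j}{j+1}.$$
In particular, $\mathbb Es_j^2\lesssim\rho_j$.

For a fixed matrix $L$ and $u\ge0$, Gaussian concentration gives $\mathbb P(|L\epsilon|>\sigma\|L\|_F+u\sigma\|L\|)\le e^{-u^2/2}$. Integrating,
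$$\mathbb E_\epsilon\big(|L\epsilon|-\sigma\|L\|_F-u\sigma\|L\|\big)_+^2\le2\sigma^2\|L\|^2e^{-u^2/2}.\tag{13}$$

*The combination.* Assume $\rho(\delta)<\infty$. Let $i$ be the least $j<K$ with $\rho(\delta)\le\rho_j$, or $i=K$ if there is none. Then $\rho_i\le4\rho(\delta)$. Put $d_j=(|L_jy-\alpha_f|-s_j)_+$, and define $d_j'$ likewise. For all $j\ge i$, (11)–(13) give
$$\mathbb Ed_j^2\lesssim\delta^2b(h_i)+\frac{p\delta^2}{n}+\rho_je^{-2j}\lesssim\rho(\delta).$$

Let $a_j$ be the point obtained after projecting onto $\mathcal C_j$. Since $a_i\in\mathcal C_i$,
$$|a_i-\alpha_f|\le d_i+d_i'+2s_i+2s_i'+\sqrt{\rho_i}.$$
The right side has root mean square $\lesssim\sqrt{\rho(\delta)}$.

For $j>i$, projections onto convex sets are nonexpansive, so
$$|a_j-\alpha_f|-|a_{j-1}-\alpha_f|\le\operatorname{dist}(\alpha_f,\mathcal C_j)\le\big(\min(d_j,d_j')-\sqrt{\rho_j}\big)_+\le\frac{d_jd_j'}{\sqrt{\rho_j}} .$$
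By independence, the last quantity has root mean square
$$\frac{\mathbb Ed_j^2}{\sqrt{\rho_j}}\lesssim2^{i-j}\sqrt{\rho(\delta)}.$$
Summing over $j$ with Minkowski's inequality proves $R(\delta)\lesssim\rho(\delta)$.

Finally, a certified curve has $\rho(0)\ge J^*(0)=\sigma^2J_O/n$. So $n\ge20p(2+\log_2\kappa)^2$ implies the sample size condition, and Theorem 2(b) supplies the converse. ∎

### A.6 Proofs of Corollary 7 and Proposition 8

Both proofs use a design $q^\circ$ with
$$\|\Sigma(\varphi,q^\circ)\|\le2J_W/D .$$
Its existence is a form of the little Grothendieck inequality [16], and we recall the argument. Let $\Gamma$ range over positive semidefinite matrices of trace one, and let $\xi\sim N(0,\Gamma)$. The minimax theorem gives
$$\inf_q\|\Sigma(\varphi,q)\|=\max_\Gamma\Big(\int\sqrt{\varphi^\top\Gamma\varphi}\Big)^2=\frac\pi2\max_\Gamma\big(\mathbb E\|\xi^\top\varphi\|_1\big)^2\le\frac{\pi J_W}{2D}.$$

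**Corollary 7.** Let $q$ be the average of $q^\circ$, $|h_O|/\|h_O\|_1$ and $|\varphi|/\|\varphi\|_1$. Let $\rho=A\min\{U_O,U_W\}$ with $A=9+6(\log\kappa)/D$.

If $U_O(\delta)\le U_W(\delta)$, then $1+\ell\le e^\ell=U_O(\delta)/U_O(0)$. The choice $h=h_O$ gives $J(q,\delta,\ell)\le7U_O(\delta)$.

Otherwise $\ell=\log\kappa+\log(U_W(\delta)/U_W(0))$. The choice $h=\varphi$ gives
$$J(q,\delta,\ell)\le3U_W(\delta)+6U_W(0)\ell/D\le AU_W(\delta).$$
So $q$ certifies $\rho$, and Theorem 6 proves the upper bound.

Conversely, suppose a sequential method attains some factor $A$. Theorem 2(a) at $\delta=0$ gives $A\ge1$. Let $u$ attain the maximum defining $D$, and take
$$f=t\operatorname{sign}(u^\top\varphi),\qquad t^2=\sigma^2(\log\kappa)/n .$$
Then $f\in\mathcal F_t$, $U_W(t)\le2U_W(0)$, and $|\alpha_f|^2\ge U_W(0)(\log\kappa)/D$. Lemma 10 with $e_0=AU_O(0)$ and $e_1=2AU_W(0)$ gives $A\ge(\log\kappa)/(32D)$. ∎

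**Proposition 8.** Spend $\lfloor\varepsilon n\rfloor$ labels on the estimator $Z$ given by (3) and (6) with $h=h_O$, $k=0$ and $\lambda=1/2$. Spend the rest on an independent estimator $Ly$ given by (3) with $h=\varphi$, $k=\lceil\sqrt n\rceil$ and
$$q=(1-\varepsilon)\frac{|\varphi|}{\|\varphi\|_1}+\frac\varepsilon2\Big(q^\circ+\frac{|\varphi|^2}{p}\Big).$$
For this design, $J_W\le\operatorname{tr}\Sigma\le J_W/(1-\varepsilon)$ and $\|\Sigma\|\le4J_W/(\varepsilon D)$. By (9) and the law of large numbers, $mLL^\top\to\Sigma$ in mean, where $m/n\to1-\varepsilon$.

Put $S=\sigma^2LL^\top$, which is nonsingular because (3) reproduces the model exactly. Let $c^2=(2\operatorname{tr}S-4\|S\|)_+$ with $c\ge0$, and output
$$Z+\mathcal S(Ly-Z),\qquad\mathcal S(z)=(1-c^2/|z|^2)_+\,z .$$
The map $\mathcal S$ is 2-Lipschitz, and (4) gives $\mathbb E|L\mathbf f-\alpha_f|^2=O(\delta^2/n)$. We may therefore replace $Ly$ by $\alpha_f+L\epsilon$, at a root mean square cost of $o(n^{-1/2})$.

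Condition on $Z$ and the inputs. By Stein's identity, the mean squared error is $\operatorname{tr}S$ plus the expectation, at $z=\alpha_f+L\epsilon-Z$, of
$$\begin{cases}|z|^2-2\operatorname{tr}S,&|z|<c,\\[2pt] \dfrac{c^2}{|z|^2}\Big(c^2-2\operatorname{tr}S+\dfrac{4z^\top Sz}{|z|^2}\Big),&|z|>c.\end{cases}$$
Both expressions are nonpositive, which proves the first claim.

Next, $|\mathcal S(z)|\le2(|z|-c)_+$. So the output is within $3|Z-\alpha_f|+2(|L\epsilon|-c)_+$ of $\alpha_f$. We have
$$\mathbb E_\epsilon(|L\epsilon|-c)_+^2\le2(\operatorname{tr}S)\exp\Big(-\frac{\operatorname{tr}S}{50\|S\|}\Big).$$
Indeed, if $\operatorname{tr}S\ge8\|S\|$, then $c\ge1.2\sqrt{\operatorname{tr}S}$ and (13) applies. Otherwise the trivial bound $\operatorname{tr}S$ suffices.

The ratio $\operatorname{tr}S/\|S\|$ converges in probability to a limit of at least $\varepsilon D/4$, and $n\operatorname{tr}S$ is uniformly integrable. Bounding the error of $Z$ by (10) gives the second claim. ∎
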